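# Irreversibility in the bilinear control of the linear KdV–Schrödinger equation on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffe, Duca and Parada proved that the linear KdV–Schrödinger equation on the torus is approximately controllable in small time by purely imaginary bilinear controls. Their construction moves mass in one direction, and obtains the other by going around the circle. We determine what can be reached on the real line, approximately in $L^2$, using piecewise constant controls and bounded real profiles whose span contains $\cos x$, $\sin x$ and $e^{-x^2/2}$. In small time, the reachable operators are exactly the isometries that move no mass to the right. In any prescribed time, the inequalities given by Kato's identity are the only obstruction between two states of equal norm. Approximate controllability in large time holds if and only if the Schrödinger coefficient is nonzero. We also compute the optimal fraction of mass that can be confined asymptotically. For the Airy equation and the positive half-line, it is about $4.6\%$.

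## 1. Introduction

This paper concerns the control system
$$
\begin{cases}\partial_t\psi+\partial_x^3\psi-i\alpha\partial_x^2\psi=i(u\cdot Q)\psi&\text{in }(0,T)\times\mathbb R,\\ \psi(0,\cdot)=\psi_0.\end{cases}\tag{KdV-Sch}
$$
The parameter $\alpha\in\mathbb R$ and the profiles $Q\in L^\infty(\mathbb R;\mathbb R^q)$ are fixed. The control $u$ is $\mathbb R^q$-valued and piecewise constant, with finitely many jumps on bounded intervals. We write $R_t(\psi_0,u)=\psi(t)$. The $L^2$ norm $\|\cdot\|$ is conserved, and $\mathcal S$ denotes the unit sphere.

For Schrödinger equations, small-time control of phases is due to Duca and Nersesyan [DN25] on tori and to Duca and Pozzoli [DP25] on $\mathbb R^d$. Beauchard and Pozzoli [BP25] added the control of diffeomorphisms, and obtained small-time global approximate controllability on both spaces. Later works treat magnetic drifts [Poz26] and nonlinear equations in stronger norms [Ner26, BDR26]. For Schrödinger equations, the obstructions of [BCT18, BBS21] depend on the particular control potentials. For a bilinear wave equation, minimal times are computed in [BPP26].

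For third-order dispersion, Muñoz [Muñ14] controlled solitons in large time with a real bilinear term. The closest work is that of Buffe, Duca and Parada [BDP26]. They proved that (KdV-Sch) on the torus, with five Fourier modes, is globally approximately controllable in small time for every $\alpha$. They first generate the flows of the vector fields $3(\varphi')^2\partial_x$, which have a sign. They then reverse these flows, using the fact that a positive vector field on a circle has a periodic flow.

We ask whether this sign belongs to the method or to the equation: *what can be reached when there is no way around?* To our knowledge, this question has not been studied. We assume throughout that
$$\{\cos x,\ \sin x,\ e^{-x^2/2}\}\subset\operatorname{span}\{Q_0,\dots,Q_{q-1}\}.\tag{1.1}$$
This is needed only to construct controls. All our obstructions hold for every bounded real $Q$. We set
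$$F_\psi(x)=\int_x^\infty|\psi|^2,\qquad \nu=\frac{\alpha^2}3 .$$

**Theorem 1.1** (Small time). *Let $\psi_1,\dots,\psi_n,\phi_1,\dots,\phi_n\in L^2(\mathbb R)$. The following are equivalent.*

1. *For every $\varepsilon>0$ there are $T\in(0,\varepsilon)$ and a control $u$ such that $\|R_T(\psi_j,u)-\phi_j\|<\varepsilon$ for all $j$.*
2. *For every $z\in\mathbb C^n$, the functions $\psi=\sum z_j\psi_j$ and $\phi=\sum z_j\phi_j$ satisfy $\|\phi\|=\|\psi\|$ and $F_\phi\le F_\psi$ on $\mathbb R$.*

*In particular, the strong limits of propagators $R_T(\cdot,u)$ with $T\to0$ are exactly the linear isometries that map $L^2(-\infty,x)$ into itself for every $x$.*

For one state, small-time reachability is thus the stochastic order of the densities. Two states are reachable from each other in small time only if they have the same modulus. The reachable operators also include nonlocal ones, such as $\psi\mapsto\psi-2\int_0^\infty e^{-s}\psi(\cdot+s)\,ds$.

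In positive time, some mass can move to the right. A *test pair* is a pair $(a,v)$ of smooth real functions on $[0,T]\times\mathbb R$ such that $a_x\ge0$, $v$ is bounded, and $a$ and $a_xv$ are bounded with all their derivatives. We set
$$H[a,v]=a_t+\nu a_x+a_{xxx}+3(a_xv)_x+3a_xv^2 .$$
Let $\mathcal R_T(\psi_0)$ be the $L^2$-closure of the set of all states $R_T(\psi_0,u)$.

**Theorem 1.2** (Prescribed time). *Let $T>0$ and $\psi_0,\psi_1\in\mathcal S$. Then $\psi_1\in\mathcal R_T(\psi_0)$ if and only if*
$$\int a(T,x)|\psi_1|^2dx\le\int a(0,x)|\psi_0|^2dx$$
*for every test pair with $H[a,v]\le0$.*

Hence the pairs of densities that can be approximately joined in time $T$ form a convex set, and additional profiles do not enlarge it. In contrast with the torus, the value of $\alpha$ decides controllability.

**Theorem 1.3** (Large time).

1. *There is an absolute constant $c_*<1$ such that, for all $\alpha$, $T$, $u$, $x$ and $\psi_0\in\mathcal S$,*
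$$F_{\psi(T)}(x+\nu T)\le F_{\psi_0}(x)+c_* .$$
*In particular, if $\alpha=0$, the system is not approximately controllable, even with free final time.*
2. *Let $\alpha\ne0$, $\psi_0,\psi_1\in\mathcal S$ and $\varepsilon\in(0,1)$. For every $d\ge0$ there are $T$ and $u$ with $\|R_T(\psi_0,u)-\psi_1(\cdot-d)\|<\varepsilon$. The infimum of these times is $3d/\alpha^2+O(d^{1/3})$ as $d\to\infty$, the other data being fixed.*

We have not determined the best $c_*$. The corresponding asymptotic problem has an exact solution. Let $y_*\approx-2.338$ be the largest zero of the Airy function, and set
$$\Phi(y)=\int_{\max(y,y_*)}^\infty\operatorname{Ai}^4\Big/\int_{y_*}^\infty\operatorname{Ai}^4 .$$

**Theorem 1.4** (Optimal confinement). *Let $\psi_0\in\mathcal S$. The suprema below are over controls on $[0,\infty)$.*

1. *For all $\alpha,y\in\mathbb R$,*
$$\sup_u\ \liminf_{t\to\infty}\ F_{\psi(t)}\big(\nu t+y(12t)^{1/3}\big)=\Phi(y).$$
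2. *For $\alpha\neq0$, $\ell>0$ and $\kappa=|\alpha|/\sqrt{12}$,*
$$\sup_u\ \liminf_{t\to\infty}\int_{-\ell}^{\ell}|\psi(t)|^2dx=\frac{16}{3\pi}\int_0^{\min(\kappa\ell,\pi/2)}\cos^4s\,ds .$$

*Remark 1.1.* For $\alpha=0$, the optimal fraction of mass kept in $(0,\infty)$ is $\Phi(0)$, numerically about $0.046$. For $\alpha\ne0$, an interval can retain a fraction arbitrarily close to $1$ exactly when its length is at least $2\pi/\sqrt\nu$. When $\nu=1$, the free equation is gauge equivalent to $\psi_t+\psi_x+\psi_{xxx}=0$. The threshold is then Rosier's first critical length $2\pi$, and the optimal modulus $1+\cos x$ is the uncontrollable mode of [Ros97].

### The method

All obstructions come from Kato's identity [Kat83], which does not involve the potential. Its use for monotonicity of mass is classical in KdV theory [MM01]. The main work is to prove that there is no other obstruction.

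We control phases by saturation, as in [BDP26]. We then use high-frequency modes as independent channels, in a two-scale limit [All92]. At frequency $N$, times of order $N^{-3}$ mix the channels without moving them, by resonant averaging as in [BCCS12]. Times of order $N^{-2}$ shift them to the left. A single sweep from right to left then proves Theorem 1.1. Condition 2 of that theorem is familiar from interpolation in nest algebras [Lan69, KMT93], and the sweep is a lossless realization as in [DV98].

In positive time, we show that every regular solution of a convex differential inequality for the density can be tracked. The argument is of flow-invariance type [Bre70]. Convex duality, in the spirit of [Vin93], produces such solutions. A Sturm comparison identifies the extremal ones.

## 2. Preliminaries

### 2.1. Reachable operators

Let $L=-\partial_x^3+i\alpha\partial_x^2$. For $u\in\mathbb R^q$, the operator $L+iu\cdot Q$ is skew-adjoint with domain $H^3$. So the propagators are unitary and preserve $H^3$. Moreover,
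$$e^{-i\alpha x/3}Le^{i\alpha x/3}=L_0-\tfrac{2i}{27}\alpha^3,\qquad L_0:=-\partial_x^3-\nu\partial_x.\tag{2.1}$$

**Definition 2.1.** For $T>0$, $\mathcal P_T$ is the closure of the set of propagators $R_T(\cdot,u)$ in the strong operator topology. We set $\mathcal P_0=\bigcap_{\varepsilon>0}\overline{\bigcup_{0<T<\varepsilon}\mathcal P_T}$.

**Lemma 2.1.** *For $s,t\ge0$, we have $\mathcal P_s\mathcal P_t\subset\mathcal P_{s+t}$. If $S_n\in\mathcal P_{t_n}$, $t_n\to0$ and $S_n\to S$ strongly, then $S\in\mathcal P_0$.*

*Proof.* The second claim follows from the definition. Multiplication of isometries is strongly continuous, so concatenation proves the first claim when $s,t$ are both zero or both positive.

Let $S\in\mathcal P_0$ and $U=R_T(\cdot,u)$. Replace the last part of $u$, of small duration $\tau$, by a control of duration $\tau$ approximating $S$. The propagator of the removed part tends strongly to the identity as $\tau\to0$, so $SU\in\mathcal P_T$. Replacing the first part gives $US\in\mathcal P_T$. We conclude by taking closures. ∎

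### 2.2. Kato's inequality

**Proposition 2.1.** *For every solution, every test pair and $s\le t$,*
$$\int a(t)|\psi(t)|^2-\int a(s)|\psi(s)|^2\le\int_s^t\!\!\int H[a,v]\,|\psi|^2.\tag{2.2}$$
*Moreover, there is an absolute constant $C_0$ such that, for all $x\in\mathbb R$ and $\lambda>0$,*
$$F_{\psi(t)}\big(x+\nu(t-s)+\lambda\big)\le F_{\psi(s)}(x)+C_0(t-s)\lambda^{-3}\|\psi_0\|^2.\tag{2.3}$$

*Proof.* By density, assume $\psi_0\in H^3$. Then $\rho=|\psi|^2$ satisfies $\rho_t+j_x=0$, where
$$j=\rho_{xx}-3|\psi_x|^2+2\alpha\operatorname{Im}(\bar\psi\psi_x).$$
For real $v$, completing the square gives
$$j=\nu\rho+\rho_{xx}-3v\rho_x+3v^2\rho-3\big|\psi_x-(v+\tfrac{i\alpha}3)\psi\big|^2 .$$
We insert this in $\frac d{dt}\int a\rho=\int(a_t\rho+a_xj)$, discard the last term and integrate by parts. This gives (2.2).

For (2.3), take $v=0$ and $a(t',x')=\chi\big((x'-x-\nu(t'-s))/\lambda\big)$. Here $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. ∎

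## 3. Bilinear control of phases

The next proof combines the cubic saturation limit of [BDP26] with the use of Hermite functions in [DP25].

**Proposition 3.1.** *For every measurable $\theta:\mathbb R\to\mathbb R$, we have $e^{i\theta}\in\mathcal P_0$. Moreover, $e^{tL_0}\in\mathcal P_t$ for $t\ge0$.*

*Proof.* Let $\mathcal A$ be the set of $\theta$ such that $e^{is\theta}\in\mathcal P_0$ for all $s\in\mathbb R$. By Lemma 2.1, it is a vector space, closed under almost everywhere convergence.

We use a standard fact [RS80, Theorems VIII.21 and VIII.25]. If the $A_\tau$ are skew-adjoint with domain $H^3$, $\theta$ is real and bounded, and $A_\tau g\to i\theta g$ in $L^2$ for all $g\in H^3$, then $e^{A_\tau}\to e^{i\theta}$ strongly.

Taking $A_\tau=\tau L+iu\cdot Q$ and $\tau\to0$, we see that $\mathcal A$ contains the profiles. Next, let $\varphi\in\mathcal A\cap C_b^\infty$, where $C_b^\infty$ denotes the functions that are bounded with all derivatives. Set
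$$A_\tau=\tau e^{i\tau^{-1/3}\varphi}Le^{-i\tau^{-1/3}\varphi}=-(\tau^{1/3}\partial_x-i\varphi')^3+i\alpha\tau^{1/3}(\tau^{1/3}\partial_x-i\varphi')^2 .$$
Then $e^{A_\tau}\in\mathcal P_\tau$ and $A_\tau g\to-i(\varphi')^3g$. Applying this to all real multiples of $\varphi$, we get $(\varphi')^3\in\mathcal A$.

By polarization, $\varphi_1'\varphi_2'\varphi_3'\in\mathcal A$ for all $\varphi_j\in\mathcal A\cap C_b^\infty$. In particular, $\varphi'=\varphi'\sin^2x+\varphi'\cos^2x\in\mathcal A$. Thus $\mathcal A$ contains all derivatives of $e^{-x^2/2}$. Their span is dense in $L^2(\mathbb R;\mathbb R)$, so $\mathcal A$ contains this space, and then every measurable function. The last claim follows from (2.1). ∎

## 4. Control in small time

### 4.1. A two-scale limit

Let $\mathcal K$ be the Hilbert space of functions $\Psi(x,y)=\sum_{k\in\mathbb Z}\Psi_k(x)e^{iky}$, with $\|\Psi\|^2=\sum\|\Psi_k\|^2$. Let $\mathcal D$ be the subspace of finite sums. For $\Theta\in\mathcal D$ and $N\in\mathbb N^*$, set $J_N\Theta(x)=\Theta(x,Nx)$. By the Riemann–Lebesgue lemma, $\|J_N\Theta\|\to\|\Theta\|$.

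For $\psi_N\in L^2(\mathbb R)$ and $\Psi\in\mathcal K$, we write $\psi_N\rightsquigarrow\Psi$ if
$$\limsup_{N\to\infty}\|\psi_N-J_N\Theta\|\le\|\Psi-\Theta\|\quad\text{for all }\Theta\in\mathcal D .$$
Then $J_N\Theta\rightsquigarrow\Theta$. The triangle inequality gives a stability property: if $\psi^m_N\rightsquigarrow\Psi^m$ for each $m$, $\Psi^m\to\Psi$, and $\lim_m\limsup_N\|\psi_N-\psi_N^m\|=0$, then $\psi_N\rightsquigarrow\Psi$.

Let $\mathcal G$ be the set of finite products of the following unitary operators on $\mathcal K$:

- multiplication by $e^{i\theta}$, where $\theta=2\operatorname{Re}(c(x)e^{imy})$, $c\in L^\infty$ and $m\in\mathbb Z$;
- $D_s:\Psi_k\mapsto e^{isk^3}\Psi_k$, for $s\in\mathbb R$;
- $Z_s:\Psi_k\mapsto\Psi_k(\cdot+sk^2)$, for $s\ge0$.

**Proposition 4.1.** *For every $\mathbf U\in\mathcal G$ there are $t_N\to0$ and $U_N\in\mathcal P_{t_N}$ such that $\psi_N\rightsquigarrow\Psi$ implies $U_N\psi_N\rightsquigarrow\mathbf U\Psi$.*

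*Proof.* The property is preserved by products, so we consider the generators. Since all operators are isometries, stability reduces the proof to $\psi_N=J_N\Theta$ with $\Theta\in\mathcal D$.

For $e^{i\theta}$, take $U_N=e^{i\theta(x,Nx)}\in\mathcal P_0$. For any polynomial $p$, we have $p(\theta)\Theta\in\mathcal D$ and $J_N(p(\theta)\Theta)=p(\theta(x,Nx))J_N\Theta$. We conclude by stability and uniform convergence of the exponential series.

For the other generators, take $U_N=e^{t_NL_0}$. It sends $g\,e^{ikNx}$ to $\big(m_N(-i\partial_x)g\big)e^{ikNx}$, where
$$m_N(\xi)=\exp\big(it_N[(\xi+kN)^3-\nu(\xi+kN)]\big).$$
For $D_s$, we may assume $s>0$ by periodicity. Then $t_N=s/N^3$ gives $m_N(\xi)\to e^{isk^3}$. For $Z_s$, choose $t_N\in2\pi N^{-3}\mathbb N$ with $3N^2t_N\to s$. Then $m_N(\xi)\to e^{isk^2\xi}$. In both cases, dominated convergence gives $\|U_NJ_N\Theta-J_N\mathbf U\Theta\|\to0$. ∎

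### 4.2. Mixing and shifting the modes

Let $\mathcal K_n\simeq L^2(\mathbb R;\mathbb C^n)$ be the subspace of $\mathcal K$ formed by the modes $1\le k\le n$. Let $\mathcal G_n$ be the set of isometries of $\mathcal K_n$ that are strong limits of restrictions of elements of $\mathcal G$. It is a strongly closed semigroup.

**Lemma 4.1.** *The semigroup $\mathcal G_n$ contains:*

1. *for every interval $I\subset\mathbb R$ and $M\in U(n)$, the operator acting as $M$ for $x\in I$ and as the identity elsewhere;*
2. *for every $h\ge0$ and $1\le k\le n$, the operator that replaces $\Psi_k$ by $\Psi_k(\cdot+h)$ and fixes the other components.*

*Proof.* **Step 1.** Consider the bounded self-adjoint operators $B$ on $\mathcal K$ such that $e^{isB}$ lies in the strong closure of $\mathcal G$ for all real $s$. By the Lie product formula, they form a real vector space. This space is closed under strong limits of bounded sequences.

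Fix $j>k\ge1$ and $z\in\mathbb C$. Set $m=j-k$, $\omega=j^3-k^3$ and $c=z\mathbf 1_I$. By taking Riemann sums, we see that the space contains
$$B=\frac1{2\pi}\int_0^{2\pi}D_{-s}\,2\operatorname{Re}\big(c\,e^{i\omega s}e^{imy}\big)\,D_s\,ds .$$
The averaging retains the transition from mode $l$ to mode $l+m$ exactly when $(l+m)^3-l^3=\omega$. The roots of this quadratic equation are $l=k$ and $l=-j$. The second root couples two negative modes. Hence $B$ preserves the positive modes, and acts on them as $\mathbf 1_I(zE_{jk}+\bar zE_{kj})$, where the $E_{jk}$ are the matrix units.

The matrices $\exp\big(i(zE_{jk}+\bar zE_{kj})\big)$ with $k<j\le n+1$ generate $SU(n+1)$. This group contains $\operatorname{diag}(M,(\det M)^{-1})$, which proves 1.

**Step 2.** For $p>n$, let $\Pi\in\mathcal G_p$ exchange the modes $k$ and $p$. The operator $\Pi Z_{h/p^2}\Pi$ preserves $\mathcal K_n$. It shifts component $k$ by $h$, and each other component $l\le n$ by $hl^2/p^2$. Letting $p\to\infty$ proves 2. ∎

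### 4.3. A sweep from right to left

We prove a quantitative statement, which will also be needed later.

**Proposition 4.2.** *Let $X,Y:\mathbb C^n\to L^2(\mathbb R)$ be linear and let $\delta\ge0$. Assume that, for all $z$,*
$$\|Yz\|=\|Xz\|,\qquad F_{Yz}\le F_{Xz}+\delta|z|^2 .$$
*Then, for every $\varepsilon>0$, there are $T\in(0,\varepsilon)$ and $u$ such that $\|R_T(Xz,u)-Yz\|<2\sqrt\delta+\varepsilon$ whenever $|z|\le1$.*

*Proof.* **Step 1.** Fix $\eta>0$. Consider a grid $x_l=x_0-lh$, the cells $I_l=(x_l,x_{l-1})$, and the functions $e_l=h^{-1/2}\mathbf 1_{I_l}$. If the grid is fine and long enough, there are linear forms $\xi_l,\zeta_l$ on $\mathbb C^n$ such that
$$\tilde Xz=\sum_{l=1}^p\xi_l(z)e_l,\qquad\tilde Yz=\sum_{l=1}^p\zeta_l(z)e_l$$
are as close as we wish to $X$ and $Y$ in operator norm. We take them within $\eta$, and so close that the Hermitian forms
$$\gamma_l(z)=F_{\tilde Xz}(x_l)-F_{\tilde Yz}(x_l)+(\delta+\eta)|z|^2,\qquad0\le l\le p,$$
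are nonnegative and $\gamma_p(z)\le(\delta+2\eta)|z|^2$. Note that $\gamma_0(z)=(\delta+\eta)|z|^2$.

Write $\gamma_l(z)=|\Gamma_lz|^2$, where $\Gamma_l$ is an $n\times n$ matrix. By construction,
$$|\xi_l(z)|^2+|\Gamma_{l-1}z|^2=|\zeta_l(z)|^2+|\Gamma_lz|^2 .$$
Hence there is $M_l\in U(n+1)$ such that $M_l(\xi_l(z),\Gamma_{l-1}z)=(\zeta_l(z),\Gamma_lz)$ for all $z$.

**Step 2.** We act on $\mathcal K_{n+1}$ as follows. For $l=1,\dots,p$ in this order, we apply $M_l$ on $I_l$, and then shift the last $n$ components to the left by $h$. By Lemma 4.1, the resulting operator belongs to $\mathcal G_{n+1}$.

Start from $(\tilde Xz,\,e_1\Gamma_0z)$. By induction, after $l$ steps the state is
$$\Big(\sum_{j\le l}\zeta_j(z)e_j+\sum_{j>l}\xi_j(z)e_j,\ \ e_{l+1}\Gamma_lz\Big).$$
The final state is $(\tilde Yz,\,e_{p+1}\Gamma_pz)$. So, for $|z|\le1$, our operator sends $(Xz,0)$ within $2\eta+2\sqrt{\delta+2\eta}$ of $(Yz,0)$.

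**Step 3.** For small $\eta$, we obtain $\mathbf U\in\mathcal G$ with
$$\sup_{|z|\le1}\|\mathbf U(e^{iy}Xz)-e^{iy}Yz\|<2\sqrt\delta+\varepsilon .$$
Let $U_N$ be given by Proposition 4.1, and set $S_N=e^{-iNx}U_Ne^{iNx}\in\mathcal P_{t_N}$. Since the unit ball of $\mathbb C^n$ is compact, $\sup_{|z|\le1}\|S_NXz-Yz\|<2\sqrt\delta+\varepsilon$ for large $N$. As $t_N\to0$, the result follows. ∎

*Proof of Theorem 1.1.* Proposition 4.2 with $\delta=0$ shows that 2 implies 1. Conversely, assume 1. By linearity, $\phi$ is approximately reachable from $\psi$ in arbitrarily small time. So $\|\phi\|=\|\psi\|$, and (2.3) gives $F_\phi(x+\lambda)\le F_\psi(x)$. We let $\lambda\to0$.

It follows that $S\in\mathcal P_0$ if and only if $S$ is an isometry with $F_{S\psi}\le F_\psi$ for all $\psi$. This inequality implies that each $L^2(-\infty,x)$ is invariant. Conversely, invariance gives $\mathbf 1_{(x,\infty)}S=\mathbf 1_{(x,\infty)}S\mathbf 1_{(x,\infty)}$, and hence the inequality. ∎

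## 5. Control in a prescribed time

### 5.1. Admissible paths

**Definition 5.1.** A path $r:[t_0,t_1]\to\mathcal S$ of smooth positive functions is *admissible* if it is Lipschitz in $L^2$ and bounded in $H^3$, and if $\rho=r^2$ satisfies, for almost every $t$,
$$\partial_tF_r\le\nu\rho+\rho_{xx}-3v\rho_x+3v^2\rho\qquad\text{for all }x,v\in\mathbb R.\tag{5.1}$$
A path on $[t_0,\infty)$ is admissible if it is so on compact subintervals.

The minimum over $v$ of the right-hand side of (5.1) is
$$\nu\rho+\rho_{xx}-\frac{3\rho_x^2}{4\rho}=\nu r^2+2rr_{xx}-r_x^2=\nu w^4+4w^3w_{xx},\qquad w=\rho^{1/4}.\tag{5.2}$$

To regularize densities, we use $K(x)=\frac12(1+\tanh(x/\sigma))$ with $\sigma>0$. Every derivative of $K'$ is bounded by a multiple of $K'$. So if $\rho$ is the convolution of $K'$ with a probability measure, then $|\partial_x^n\sqrt\rho|\le C_{n,\sigma}\sqrt\rho$. Thus $\sqrt\rho$ is smooth and positive, and
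$$\|\sqrt\rho\|_{H^3}\le C_\sigma.\tag{5.3}$$

For $0\le f\in C_c^\infty(\mathbb R)$, let $T_f=f\partial_x+\frac12f'$ and let $\phi_f^\tau$ be the flow of $f$. Then $F_{e^{\tau T_f}\psi}=F_\psi\circ\phi_f^\tau\le F_\psi$ for $\tau\ge0$. By Theorem 1.1, $e^{\tau T_f}\in\mathcal P_0$.

**Lemma 5.1.** *Let $r\in L^2$ be smooth and positive. Let $g\in L^2(\mathbb R;\mathbb R)$ satisfy $\int_{\mathbb R}rg=0$ and $\int_x^\infty rg\le0$ for all $x$. Then $g$ lies in the $L^2$-closure of the convex cone $\{T_fr:\ 0\le f\in C_c^\infty\}$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that $\int pg\le0$ whenever $p\in L^2(\mathbb R;\mathbb R)$ satisfies $\int p\,T_fr\le0$ for all such $f$. Since $T_fr=(fr^2)'/(2r)$, this hypothesis says that $a=p/r$ is nondecreasing. For $a_n=\max(-n,\min(a,n))$, Fubini's theorem gives
$$\int a_nrg=\int\Big(\int_x^\infty rg\Big)\,da_n(x)\le0 .$$
Since $|a_nr|\le|p|$, we conclude by dominated convergence. ∎

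**Proposition 5.1.**

1. *If $r$ is admissible on $[t_0,t_1]$, then $r(t_1)\in\mathcal R_{t_1-t_0}(r(t_0))$.*
2. *If $r$ is admissible on $[t_0,\infty)$, $\psi(t_0)\in\mathcal S$ and $\|\psi(t_0)-r(t_0)\|<\varepsilon$, then there is a control for which $\|F_{\psi(t)}-F_{r(t)}\|_\infty\le3\varepsilon$ for all $t\ge t_0$.*

*Proof.* **Step 1.** Let $E(t)=\operatorname{dist}\big(r(t),\mathcal R_{t-t_0}(r(t_0))\big)$, with $E(t_0)=0$. For $0\le f\in C_c^\infty$, the isometry $e^{\tau T_f}e^{\tau L_0}$ belongs to $\mathcal P_\tau$. Therefore
$$E(t+\tau)\le E(t)+\|e^{\tau T_f}e^{\tau L_0}r(t)-r(t+\tau)\|.\tag{5.4}$$
Taking $f=0$ shows that $E(t)-Ct$ is nonincreasing for some $C$. Hence $E$ is differentiable almost everywhere, and $E(t_1)\le\int_{t_0}^{t_1}E'$.

Consider a time at which $E$ and $r$ are differentiable and (5.1) holds. Set $g=r_t-L_0r$. By (5.4), $E'\le\|g-T_fr\|$ for every $f$ as above. Moreover, $\int rg=0$, and (5.2) gives
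$$2\int_x^\infty rg=\partial_tF_r-\nu r^2-2rr_{xx}+r_x^2\le0 .$$
By Lemma 5.1, $E'\le0$. Thus $E(t_1)=0$.

**Step 2.** Let $t_n$ increase from $t_0$ to infinity. Applying 1 with summable errors, we find a control with $\|\psi(t_n)-r(t_n)\|<\varepsilon$ for all $n$. Then $|F_{\psi(t_n)}-F_{r(t_n)}|\le2\varepsilon$.

Let $t\in[t_n,t_{n+1}]$, $\tau=t_{n+1}-t_n$ and $h=\nu\tau+\tau^{1/4}$. Two applications of (2.3) give
$$F_{\psi(t_{n+1})}(x+h)-C_0\tau^{1/4}\le F_{\psi(t)}(x)\le F_{\psi(t_n)}(x-h)+C_0\tau^{1/4}.$$
The function $(t,x)\mapsto F_{r(t)}(x)$ is uniformly continuous for bounded $t$. So 2 holds if the partition was chosen fine enough on each unit interval. ∎

### 5.2. Duality

*Proof of Theorem 1.2.* Necessity follows from (2.2). We assume the inequalities of the theorem, and set
$$\mathcal B(a)=\int a(T)|\psi_1|^2-\int a(0)|\psi_0|^2 .$$

**Step 1.** Call a test pair *decaying* if $a_x$, $a_xv$ and all their derivatives decay exponentially in $x$, uniformly in $t$. Then $H[a,v]$ extends continuously to the compact set $\Omega=[0,T]\times[-\infty,\infty]$.

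Given two decaying pairs with $a_x+\tilde a_x>0$, set $\bar v=(a_xv+\tilde a_x\tilde v)/(a_x+\tilde a_x)$. Then $(a+\tilde a,\bar v)$ is a decaying pair. By convexity of the square,
$$H[a+\tilde a,\bar v]\le H[a,v]+H[\tilde a,\tilde v].\tag{5.5}$$

Let $\mathcal C$ be the set of $g\in C(\Omega)$ such that $g\ge H[a,v]-\mathcal B(a)/T$ for some decaying pair with $a_x>0$. By (5.5), it is a convex cone. It contains no strictly negative function. Indeed, otherwise $m=\max H[a,v]<\mathcal B(a)/T$ for some pair, and $(a-mt,v)$ contradicts the assumption.

Separating $\mathcal C$ from the open cone of strictly negative functions, we get a positive measure $\mu$ on $\Omega$, of mass $T$, such that
$$\mathcal B(a)\le\int H[a,v]\,d\mu\tag{5.6}$$
for all decaying pairs with $a_x>0$. Using (5.5) with $(\tilde a,\tilde v)=(\epsilon\tanh x,0)$ and $\epsilon\to0$, we extend (5.6) to all decaying pairs.

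**Step 2.** We use (5.6) with $v=0$. The choice $a=\pm\beta(t)$ shows that the time marginal of $\mu$ is Lebesgue measure. For $a=(T-t)K(x-z)$ and $z\to+\infty$, we get $0\le-\mu(\{x=+\infty\})$. For $a=t(K(x-z)-1)$ and $z\to-\infty$, we get $0\le-\mu(\{x=-\infty\})$. Thus $\mu$ is carried by $[0,T]\times\mathbb R$.

**Step 3.** Let $0<\eta<T/2$, and let $\zeta\in C_c^\infty(-\eta,\eta)$ be real with $\int\zeta^2=1$. For $s\in[\eta,T-\eta]$, define
$$\rho(s,z)=\int\zeta^2(t-s)K'(x-z)\,d\mu(t,x),\qquad r=\sqrt\rho .$$
Then $r(s)\in\mathcal S$, (5.3) holds, and $F_{r(s)}(z)=\int\zeta^2(t-s)K(x-z)\,d\mu$. By the Cauchy–Schwarz inequality,
$$|\partial_sr|^2\le\int\zeta'(t-s)^2K'(x-z)\,d\mu ,$$
so $\|\partial_sr\|\le\|\zeta'\|$. Apply (5.6) with $a=\zeta^2(t-s)K(x-z)$ and constant $v$. Since $\mathcal B(a)=0$, we obtain
$$0\le-\partial_sF_r+\nu\rho+\rho_{zz}-3v\rho_z+3v^2\rho .$$
Hence $r$ is admissible.

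**Step 4.** Apply (5.6) with $v=0$ and $a=\beta(t)K(x-z)$. Take first $\beta(t)=\int_t^\infty\zeta^2(t'-\eta)\,dt'$, and then $\beta(t)=\int_{-\infty}^t\zeta^2(t'-T+\eta)\,dt'$. This yields
$$F_{r(\eta)}\le K'*F_{\psi_0}+C_\sigma\eta,\qquad K'*F_{\psi_1}\le F_{r(T-\eta)}+C_\sigma\eta .$$
Let $\delta>0$. Choosing first $\sigma$ and then $\eta$ small, we get
$$F_{r(\eta)}\le F_{\psi_0}+\delta,\qquad F_{\psi_1}\le F_{r(T-\eta)}+\delta .$$

We concatenate three controls. Proposition 4.2 takes $\psi_0$ near $r(\eta)$ in time less than $\eta$. Proposition 5.1 takes $r(\eta)$ near $r(T-\eta)$ in time $T-2\eta$. Proposition 4.2 then takes $r(T-\eta)$ near $\psi_1$ in time less than $\eta$. We use the zero control until time $T$. The total error is at most
$$4\sqrt\delta+3\eta+\sup_{0\le s\le2\eta}\|e^{sL}\psi_1-\psi_1\| ,$$
which can be made arbitrarily small. ∎

## 6. Control in large time

### 6.1. The role of the Schrödinger term

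*Proof of Theorem 1.3.* **Step 1.** Let $A=\tanh$ and $M=\frac12\|A^{(6)}\|_\infty$. The function
$$b(t,x)=A(x)-tA'''(x)-Mt^2$$
satisfies $b_t+b_{xxx}\le0$. Since $|A^{(4)}|\le CA'$, we can fix $t_*\in(0,2/M)$ such that $b_x>0$ for $0\le t\le t_*$. We have
$$b(t_*,-\infty)=-1-Mt_*^2,\qquad b(t_*,0)=2t_*-Mt_*^2 .$$
Given $T$ and $x_0$, let $\lambda^3=t_*/T$ and $a=b(\lambda^3t,\lambda(x-x_0-\nu t))$. Then $H[a,0]\le0$. With $m=F_{\psi(T)}(x_0+\nu T)$, inequality (2.2) gives
$$2t_*m-(1-m)-Mt_*^2\le F_{\psi_0}(x_0).$$
This proves 1, with $c_*=(1+Mt_*^2)/(1+2t_*)<1$.

**Step 2.** Let $\nu>0$. Fix $\eta>0$ so small that $4\sqrt\eta+\eta<\varepsilon$ and $\sqrt{1-\eta}-\varepsilon>\sqrt{2\eta}$. Choose $\ell$ such that $\psi_0$ and $\psi_1$ each have mass at most $\eta$ outside $[-\ell,\ell]$.

Fix $\chi\in C_c^\infty(-1,0)\cap\mathcal S$. For $t>0$, set
$$\lambda=(t\|\chi'''\|/\eta)^{1/3},\qquad\chi_\lambda(x)=\lambda^{-1/2}\chi\big((x+\ell)/\lambda\big).$$
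Then $F_{\chi_\lambda}\le F_{\psi_0}+\eta$, and
$$\|e^{tL_0}\chi_\lambda-\chi_\lambda(\cdot-\nu t)\|\le t\|\chi_\lambda'''\|=\eta .$$
If $\nu t-\lambda\ge d+2\ell$, we also have $F_{\psi_1(\cdot-d)}\le F_{\chi_\lambda(\cdot-\nu t)}+\eta$. This holds for some $t=d/\nu+O(1+d^{1/3})$. We apply Proposition 4.2, then $e^{tL_0}\in\mathcal P_t$, then Proposition 4.2 again. The target is reached within $\varepsilon$ in time less than $t+1$.

**Step 3.** Conversely, suppose that $\|\psi(T)-\psi_1(\cdot-d)\|<\varepsilon$. Then
$$F_{\psi(T)}(d-\ell)\ge(\sqrt{1-\eta}-\varepsilon)^2>2\eta .$$
By (2.3), $F_{\psi(T)}\big(\ell+\nu T+(C_0T/\eta)^{1/3}\big)\le2\eta$. Hence $d\le2\ell+\nu T+(C_0T/\eta)^{1/3}$, which gives $T\ge d/\nu-O(d^{1/3})$. ∎

### 6.2. Optimal confinement

**Lemma 6.1.** *Let $W\in C^\infty(\mathbb R;\mathbb R)$, and let $\mu$ be a finite nonnegative measure on $\mathbb R$ such that*
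$$\int\big(b''+3(bv)'+3bv^2-4Wb\big)\,d\mu\ge0\tag{6.1}$$
*for all real $b,v\in C_c^\infty$ with $b\ge0$. Then $\mu=w^4dx$, with $w\ge0$ continuous. If $h>0$ solves $h''=Wh$ on an open interval, then $w/h$ is there a convex function of the variable $s=\int dx/h^2$.*

*Proof.* Taking $v=0$ gives $\mu''\ge4W\mu$ in distributions. So $\mu=\rho\,dx$, where $\rho$ is locally Lipschitz and $\rho'$ has locally bounded variation.

For $b$ supported in $\{\rho>0\}$, let $v\to\rho'/(2\rho)$ in $L^2(\operatorname{supp}b)$, after integrating the term $3(bv)'$ by parts. We obtain $\rho''\ge4W\rho+3(\rho')^2/(4\rho)$ on $\{\rho>0\}$. For $w=\rho^{1/4}$, this reads $w''\ge Ww$. Therefore
$$\big(h^2(w/h)'\big)'=h(w''-Ww)\ge0\quad\text{on }\{w>0\}.$$
As a function of $s$, $w/h$ is continuous, nonnegative, and convex on each interval where it is positive. Such a function is convex. ∎

*Proof of Theorem 1.4.* Set $\lambda(t)=(12t)^{1/3}$.

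**Step 1. Upper bound in 1.** For $T>1$, define probability measures $\mu_T$ by
$$\int g\,d\mu_T=\frac1{\log T}\int_1^T\!\!\int g\Big(\frac{x-\nu t}{\lambda(t)}\Big)|\psi(t,x)|^2dx\,\frac{dt}t .$$
Let $\mu$ be a vague limit along a sequence $T_n\to\infty$.

Take $b,v$ as in Lemma 6.1, and write $\xi=(x-\nu t)/\lambda(t)$. For $t\ge1$, the pair $\big(\int_{-\infty}^{\xi}b,\ \lambda^{-1}v(\xi)\big)$ satisfies
$$H=\frac1{12t}\big(b''+3(bv)'+3bv^2-4\xi b\big)(\xi).$$
We apply (2.2) on $[1,T_n]$ and divide by $\log T_n$. In the limit, $\mu$ satisfies (6.1) with $W(\xi)=\xi$.

Apply Lemma 6.1 with $h=\operatorname{Ai}$ on $(y_*,\infty)$, for which $s=\pi\operatorname{Bi}/\operatorname{Ai}$. The convex function $w/\operatorname{Ai}$ of $s$ must be nonincreasing. Otherwise it would grow at least linearly, so that $w\ge c\operatorname{Bi}$ near $+\infty$, contradicting $w\in L^4$.

On $(y_*,\infty)$, the measure $\mu$ thus has a nonincreasing density with respect to $\operatorname{Ai}^4d\xi$. Since its mass is at most one, $\mu([y,\infty))\le\Phi(y)$ for every $y$.

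Finally, for $Y>0$, (2.3) gives $F_{\psi(t)}(\nu t+Y\lambda)\le F_{\psi_0}(Y\lambda/2)+C_0Y^{-3}$. Hence, for large $Y$,
$$\liminf_{t\to\infty}F_{\psi(t)}(\nu t+y\lambda)\le\limsup_n\mu_{T_n}([y,\infty))\le\mu([y,Y])+C_0Y^{-3}.$$
Letting $Y\to\infty$ gives the bound.

**Step 2. Upper bound in 2.** We may assume $\kappa\ell<\pi/2$. Let $\mu$ be a vague limit point of $\frac1T\int_0^T|\psi(t)|^2dt$ as $T\to\infty$. The lower limit in the statement is at most $\mu([-\ell,\ell])$. Time-independent test pairs in (2.2) give (6.1) with $W=-\nu/4=-\kappa^2$.

This family of inequalities is linear in $\mu$ and invariant under reflection. So we may replace $\mu$ by its even part. With $h=\cos\kappa x$ on $\{|\kappa x|<\pi/2\}$, the function $w/h$ is even and convex in $s=\kappa^{-1}\tan\kappa x$. It is therefore nondecreasing in $|x|$, and
$$\mu([-\ell,\ell])\le\int_0^{\kappa\ell}\cos^4\Big/\int_0^{\pi/2}\cos^4=\frac{16}{3\pi}\int_0^{\kappa\ell}\cos^4 .$$

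**Step 3. Extremal densities.** Let $w_1=\operatorname{Ai}\,\mathbf 1_{(y_*,\infty)}$ and $w_2(x)=\cos(\kappa x)\mathbf 1_{\{|\kappa x|<\pi/2\}}$. With normalizing constants $c_1,c_2$, consider the probability densities
$$\varrho_1(t,x)=c_1\lambda^{-1}w_1(\xi)^4\quad(t\ge1),\qquad\varrho_2(x)=c_2w_2(x)^4 .$$
Both are of class $C^3$. Since $\lambda'=4\lambda^{-2}$ and $\operatorname{Ai}''(\xi)=\xi\operatorname{Ai}(\xi)$, we have on $\{\varrho_1>0\}$
$$\partial_t\int_x^\infty\varrho_1=\partial_t\Phi(\xi)=\nu\varrho_1+4c_1\lambda^{-3}w_1^3w_1'' .$$
On $\{\varrho_2>0\}$, we have $\nu w_2^4+4w_2^3w_2''=0$. By (5.2), both densities satisfy (5.1) where they are positive. Elsewhere, both sides of (5.1) vanish.

For each fixed $v$, (5.1) is linear in the density, so it also holds for $K'*\varrho_j$. Set $r_j=(K'*\varrho_j)^{1/2}$. The Cauchy–Schwarz inequality gives $\|\partial_tr_j\|\le\|\partial_t\sqrt{\varrho_j}\|$, which is locally bounded. Together with (5.3), this shows that $r_1$ and $r_2$ are admissible.

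**Step 4. Lower bounds.** Let $\varepsilon>0$. For $d$ large, $F_{r_1(1,\cdot+d)}\le F_{\psi_0}+\varepsilon^2/16$. By Proposition 4.2, we can bring $\psi_0$ within $\varepsilon$ of $r_1(1,\cdot+d)$ at some time $\tau$. We then track $r(t)=r_1(t+1-\tau,\cdot+d)$, using Proposition 5.1.

Since $\lambda(t)\to\infty$, the fixed shifts and the convolution disappear after rescaling, and $F_{r(t)}(\nu t+y\lambda(t))\to\Phi(y)$. The lower limit in 1 is therefore at least $\Phi(y)-3\varepsilon$.

For 2, we bring $\psi_0$ within $\varepsilon$ of $r_2$ by Theorem 1.3, and track this constant path. From then on, the mass in $(-\ell,\ell)$ is at least $\int_{-\ell}^\ell K'*\varrho_2-6\varepsilon$. Letting $\varepsilon$ and $\sigma$ tend to zero completes the proof. ∎

## References

[All92] G. Allaire, Homogenization and two-scale convergence, *SIAM J. Math. Anal.* 23 (1992).

[BBS21] I. Beschastnyi, U. Boscain, M. Sigalotti, An obstruction to small-time controllability of the bilinear Schrödinger equation, *J. Math. Phys.* 62 (2021).

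[BCCS12] U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule, *Comm. Math. Phys.* 311 (2012).

[BCT18] K. Beauchard, J.-M. Coron, H. Teismann, Minimal time for the approximate bilinear control of Schrödinger equations, *Math. Methods Appl. Sci.* 41 (2018).

[BDP26] R. Buffe, A. Duca, H. Parada, Bilinear controllability for the linear KdV–Schrödinger equation, arXiv:2604.12445.

[BDR26] R. Buffe, A. Duca, T. Robert, Low-regularity evolution and control for the nonlinear Schrödinger equation with singular bilinear interactions, arXiv:2611.33122.

[BP25] K. Beauchard, E. Pozzoli, Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms, *Ann. Inst. H. Poincaré C* (2025), arXiv:2410.02383.

[BPP26] K. Beauchard, T. Perrin, E. Pozzoli, Approximate controllability of a bilinear wave equation and minimum time, arXiv:2601.19544.

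[Bre70] H. Brezis, On a characterization of flow-invariant sets, *Comm. Pure Appl. Math.* 23 (1970).

[DN25] A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation, *J. Eur. Math. Soc.* 27 (2025).

[DP25] A. Duca, E. Pozzoli, Small-time controllability for the nonlinear Schrödinger equation on $\mathbb R^N$ via bilinear electromagnetic fields, *SIAM J. Control Optim.* 63 (2025).

[DV98] P. Dewilde, A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.

[Kat83] T. Kato, On the Cauchy problem for the (generalized) Korteweg–de Vries equation, *Adv. Math. Suppl. Stud.* 8 (1983).

[KMT93] E. G. Katsoulis, R. L. Moore, T. T. Trent, Interpolation in nest algebras and applications to operator corona theorems, *J. Operator Theory* 29 (1993).

[Lan69] E. C. Lance, Some properties of nest algebras, *Proc. London Math. Soc.* 19 (1969).

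[MM01] Y. Martel, F. Merle, Asymptotic stability of solitons for subcritical generalized KdV equations, *Arch. Ration. Mech. Anal.* 157 (2001).

[Muñ14] C. Muñoz, On approximate controllability of generalized KdV solitons, *SIAM J. Control Optim.* 52 (2014).

[Ner26] V. Nersesyan, Approximate controllability in Sobolev spaces of periodic nonlinear Schrödinger equations with bilinear controls, arXiv:2611.29569.

[Poz26] E. Pozzoli, Approximate controllability in small times of bilinear Schrödinger equations with magnetic drift, arXiv:2605.23665.

[Ros97] L. Rosier, Exact boundary controllability for the Korteweg–de Vries equation on a bounded domain, *ESAIM Control Optim. Calc. Var.* 2 (1997).

[RS80] M. Reed, B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, Academic Press, 1980.

[Vin93] R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.* 31 (1993).
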